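# Choosing the number of components by degrees of freedom in partial least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace of the Frechet derivative of the partial least squares prediction, called the degrees of freedom, has been proposed for choosing the number of components. We analyze the resulting $C_p$ rule for Gaussian noise of known level $\sigma$. For any data matrix and signal, the minimizer over at most $K$ components has, with probability $1-\delta$, a prediction error norm within $C\sigma K/\delta$ of the best one. The order $K/\delta$ cannot be improved. In the infinite sequence model with square summable power laws for the singular values and the signal, minimization over all numbers of components is asymptotically optimal as $\sigma\to0$. For geometrically decaying singular values the rule fails for every square summable signal: almost surely, the error of the selected model tends to infinity with $K$.

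*MSC:* 62J05, 65F10

*Keywords:* Partial least squares; Krylov method; Frechet derivative; Degrees of freedom; Stopping rule; Oracle inequality

## 1. Introduction

Partial least squares (PLS) fits a linear model on a Krylov subspace generated by the data. It gives the same iterates as Golub–Kahan bidiagonalization and as conjugate gradients for the normal equations [1]. The number of components is a regularization parameter, which must be chosen from the data.

Let $y=\mu+\sigma\xi$, where $\mu=X\beta$ and $\xi$ is standard Gaussian. Denote the prediction with $k$ components by $F_k=F_k(y)$. Its loss and its degrees of freedom are

$$L_k=\|F_k-\mu\|^2,\qquad D_k=\operatorname{tr}\frac{\partial F_k}{\partial y},$$

where we omit the constant 1 for an intercept. Krämer and Sugiyama [2] proposed using $D_k$ in an information criterion, and Eldén [3] derived a fast algorithm for computing it. The basic criterion is Mallows' $C_p$, or Stein's risk estimate [4],

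$$\|y-F_k\|^2+2\sigma^2D_k. \tag{1}$$

To our knowledge, the question whether a minimizer $\hat k$ of (1) is a good choice has been studied only by experiment. We prove three results about it.

* For every $X$ and $\beta$, minimization over $k\le K$ gives $L_{\hat k}^{1/2}\le\min_{k\le K}L_k^{1/2}+C\sigma K/\delta$ with probability at least $1-\delta$, where $C$ is an absolute constant (Theorem 4). The remainder has the optimal order (Theorem 10).
* Suppose that the singular values are $i^{-p}$, $i=1,2,\dots$, with any $p>1/2$, and that the signal follows a power law in the sense of (7). Then no bound $K$ is needed, and $L_{\hat k}/\min_kL_k\to1$ in probability as $\sigma\to0$ (Theorem 9).
* Suppose that the singular values form a decreasing geometric sequence. Then $L_{\hat k}\to\infty$ almost surely as $K\to\infty$, for every square summable signal. A larger penalty factor, as in BIC, does not help (Theorem 11).

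One mechanism underlies all three. If a coordinate $y_i$ of the data in the singular basis happens to be small, PLS passes over it and fits it later. Meanwhile $D_k$ contains a term of size $r_i/y_i$, where $r$ is the residual, and $1/y_i$ has Cauchy tails. The outcome depends on how much residual these coordinates can carry.

For ordered linear methods such as ridge regression, the optimality of $C_p$ is classical [5,6]. Bellec and Zhang [7] treat nonlinear estimators with a bounded Lipschitz constant, but PLS has no such bound uniformly in $X$. Rigorous stopping rules for conjugate gradients have been based on the discrepancy principle [8,9]. For rank $n$, Hucker and Reiß [9, (3.4)] bound the risk by a constant times the sum of $\sigma^2\sqrt n$ and an upper estimate of the best risk. Our bounds have leading constant one, refer to the loss itself, and do not involve $n$. Foschi [10] showed that the degrees of freedom can take unreasonable values for particular data. Theorem 11 shows that noise alone can produce such data with probability one.

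Throughout, $\sigma$ is known, the arithmetic is exact, and $\hat k$ is a global minimizer. We do not treat the approximation of $D_k$ by a truncated bidiagonalization that is also considered in [3].

Section 2 describes PLS by polynomials. The positive results are derived in Section 3, and the examples of failure are given in Section 4. An appendix contains some polynomial inequalities.

### 1.1. Notation

The Euclidean norm is $\|\cdot\|$, and products of sequences are taken componentwise. The letters $c,C$ denote positive constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants are absolute, except that they may depend on the parameters in (7) in Section 3.3 and the appendix, and on $q$ in Section 4.2.

## 2. Partial least squares regression

### 2.1. PLS: Residual polynomials

Let $\lambda_i$, $i\le n$, be the nonzero eigenvalues of $XX^T$. In a basis of eigenvectors, $y_i=\mu_i+\sigma\xi_i$ with independent standard Gaussian $\xi_i$. The part of $y$ outside the range of $X$ only adds a constant to (1). We also allow $n=\infty$, provided that $\sum\lambda_i<\infty$ and $\|\mu\|<\infty$. This is the usual white noise model of an inverse problem.

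Let $\mathcal V_k$ be the space of sequences $H_i=H(\lambda_i)$, where $H$ is a polynomial of degree at most $k$ with $H(0)=0$. Then $F_k=Qy$, where $Q\in\mathcal V_k$ minimizes

$$\sum_i(R_i^2-1)y_i^2,\qquad R=1-Q.$$

The minimum is $-\|F_k\|^2$, and the normal equations are

$$\sum_iR_iH_iy_i^2=0,\qquad H\in\mathcal V_k. \tag{2}$$

If the measure $\sum\lambda_iy_i^2\delta_{\lambda_i}$ has at least $k$ atoms, $R$ is its orthogonal polynomial of degree $k$. Thus $R(\lambda)=\prod_{j=1}^k(1-\lambda/\theta_j)$ with $\theta_j>0$, and the $j$th largest zero does not exceed the $j$th largest atom [11].

Let $P$ be the orthogonal projection onto the Krylov subspace $\mathcal V_ky$. The residual and the error are

$$r=Ry,\qquad e=F_k-\mu=\sigma\xi-r.$$

We add a superscript $(k)$ when several values of $k$ occur.

### 2.2. The Frechet derivative and the criterion

The following formula is a form of known results, see [2, Proposition 4] and [12].

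**Lemma 1.** *If all $y_i\neq0$, the Frechet derivative of $F_k$ is $\dot y\mapsto Q\dot y+2P(R\dot y)$. Hence*

$$D_k=\sum_i\big(1-R_i(1-2P_{ii})\big). \tag{3}$$

**Proof.** Differentiating (2) gives $\langle\dot Qy,Hy\rangle=2\langle R\dot y,Hy\rangle$ for all $H\in\mathcal V_k$. Thus $\dot Qy=2P(R\dot y)$. □

We subtract $\|y\|^2$ from (1) and work with

$$\Phi_k=-\|F_k\|^2+2\sigma^2D_k,$$

which is also defined for $n=\infty$. In all proofs we rescale to $\sigma=1$. Since $\langle F_k,y\rangle=\|F_k\|^2$,

$$\Phi_k=L_k+2Z_k-\|\mu\|^2-2\langle\mu,\xi\rangle, \tag{4}$$

where

$$Z_k=D_k-\langle e,\xi\rangle=\sum_i\big(Q_i(1-\xi_i^2)+R_i\mu_i\xi_i+2P_{ii}R_i\big). \tag{5}$$

The last two terms of (4) do not depend on $k$, so our task is to compare $Z_k$ with $L_k$. We also note that $\mathbb E\min(y_i^{-2},s^2)\le2s$. For a finite index set $I$, Markov's inequality gives

$$\mathbb P\Big(\sum_{i\in I}y_i^{-2}>s^2\Big)\le 2|I|/s. \tag{6}$$

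## 3. Accuracy of the stopping rule

### 3.1. Leverages

We first show that in a bound such as (6), the number of coordinates can be replaced by the dimension of a subspace. The proof uses the familiar leave-one-out formula for leverages, cf. [13].

**Lemma 2.** *Let the vectors $a_i$ span $\mathbb R^d$, with $\sum\|a_i\|^2<\infty$. Let $(\omega_i,\chi_i)$ be independent pairs with $\omega_i\ne0$. Assume that for some $A\ge1$ and all $u>0$,*

$$\mathbb E\omega_i^2\le A,\quad \mathbb E\chi_i^2\le A,\quad \mathbb P(|\omega_i|\ge1/A)\ge1/A,\quad \mathbb P(|\chi_i|>u|\omega_i|)\le A/u.$$

*Put $\Gamma=\sum\omega_i^2a_ia_i^T$ and $T=\sum\chi_i^2a_i^T\Gamma^{-1}a_i$. Then $\mathbb E\min(T,s^2)\le4A^4ds$ for $s\ge1$.*

**Proof.** By the Sherman–Morrison formula, $a_i^T\Gamma^{-1}a_i=1/(b_i^{-1}+\omega_i^2)$, where $b_i\in[0,\infty]$ is independent of $(\omega_i,\chi_i)$. The $i$th term $T_i$ of $T$ is therefore at most $\min(b_i\chi_i^2,\chi_i^2/\omega_i^2)$, and

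$$\mathbb E[\min(T_i,s^2)\mid b_i]\le\min(Ab_i,2As)\le2As\min(b_i,1).$$

The leverages $\omega_i^2a_i^T\Gamma^{-1}a_i$ add up to $d$. If $|\omega_i|\ge1/A$, the $i$th leverage is at least $\min(b_i,1)/(2A^2)$. Hence $\sum\mathbb E\min(b_i,1)\le2A^3d$. Now use $\min(T,s^2)\le\sum\min(T_i,s^2)$. □

**Lemma 3.** *Let $\sigma=1$, $K\ge1$ and $0<\delta<1$. With $s=CK/\delta$, the following hold with probability at least $1-\delta$:*

(a) $\sum_iP^{(K)}_{ii}(1+\mu_i^2)/y_i^2\le s^2$;

(b) $|\sum_iH_i(1-y_i\xi_i)|\le s\|Hy\|$ *for all* $H\in\mathcal V_K$;

(c) $|Z_k-Z_l|\le3s(L_k^{1/2}+L_l^{1/2})+8s^2$ *for all* $k,l\le K$.

**Proof.** Put $v_i=1+\mu_i^2$ and $\eta_i=y_i/\sqrt{v_i}$. The density of $\eta_i$ on $[-1/4,1/4]$ is bounded uniformly in $\mu_i$, so $\mathbb P(|\eta_i|\le u)\lesssim u$. Take a basis $H^1,\dots,H^d$ of $\mathcal V_K$, where $d\le K$, and set

$$a_i=\sqrt{v_i}\,(H^1_i,\dots,H^d_i)^T,\qquad\Gamma=\sum\eta_i^2a_ia_i^T.$$

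The sum in (a) is $T=\sum a_i^T\Gamma^{-1}a_i$. Lemma 2 with $\chi_i=1$ gives $\mathbb E\min(1,T/s^2)\lesssim K/s$, so (a) fails with probability $O(K/s)$.

For (b), let $\chi_i=(1-y_i\xi_i)/\sqrt{v_i}$, which has mean zero and variance at most 2. The best constant in (b) is $\|\Gamma^{-1/2}g\|$, where $g=\sum\chi_ia_i$. Let primes refer to an independent copy of $\xi$. Then $\mathbb E[\|\Gamma^{-1/2}g'\|^2\mid\xi]\le2T$.

Next put $\omega_i=\min(|\eta_i|,|\eta_i'|)$ and $\Gamma_0=\sum\omega_i^2a_ia_i^T\preceq\Gamma$. Condition on the unordered pairs $\{\xi_i,\xi_i'\}$. This fixes $\Gamma_0$, while the differences $\chi_i-\chi_i'$ have independent symmetric signs. The conditional mean of $\|\Gamma^{-1/2}(g-g')\|^2$ is thus at most

$$T_0=\sum(\chi_i-\chi_i')^2a_i^T\Gamma_0^{-1}a_i.$$

We have $|\chi_i-\chi_i'|/|\eta_i|\le|\xi_i|+|\eta_i'\xi_i'|/|\eta_i|$, which exceeds $u$ with probability $O(1/u)$. The same holds with $\eta_i'$ in the denominator, so Lemma 2 applies to $T_0$. By the conditional Markov inequality,

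$$\mathbb P(\|\Gamma^{-1/2}g\|>s)\lesssim\mathbb E\min(1,T/s^2)+\mathbb E\min(1,T_0/s^2)\lesssim K/s.$$

This proves (a) and (b) for a suitable $C\ge1$.

To deduce (c), use $R_i=(\xi_i-e_i)/y_i$, $|\xi_i/y_i|\le1+1/|\eta_i|$ and $P^{(k)}_{ii}\le P^{(K)}_{ii}\le1$. The Cauchy–Schwarz inequality gives

$$\Big|\sum_iP^{(k)}_{ii}R^{(k)}_i\Big|\le K+\sqrt{KT}+\sqrt{TL_k}\le2s^2+sL_k^{1/2}.$$

The rest of $Z_k-Z_l$ is $\sum H_i(1-y_i\xi_i)$ with $H=Q^{(k)}-Q^{(l)}$, and $\|Hy\|\le L_k^{1/2}+L_l^{1/2}$. □

### 3.2. Arbitrary data matrices

**Theorem 4.** *There is an absolute constant $C$ with the following property. In the model of Section 2.1, for any $\lambda_i$ and $\mu$, any $K\ge1$ and $0<\delta<1$, with probability at least $1-\delta$ every minimizer $\hat k$ of $\Phi_k$ over $0\le k\le K$ satisfies*

$$\|F_{\hat k}-\mu\|\le\min_{k\le K}\|F_k-\mu\|+C\sigma K/\delta.$$

**Proof.** Let $a=L_{\hat k}^{1/2}$ and $b=L_l^{1/2}$ with $l\le K$. From $\Phi_{\hat k}\le\Phi_l$, (4) and Lemma 3(c) we get $(a-b-6s)(a+b)\le16s^2$. This excludes $a-b>8s$. □

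In particular, the rule is asymptotically optimal along any sequence of problems in which $\sigma^2K^2/\min_{k\le K}L_k\to0$ in probability.

### 3.3. Polynomially decaying singular values

We now remove the bound $K$. Assume that $n=\infty$ and that, for some $\alpha,\nu>1$ and $C_0$,

$$\lambda_i=i^{-\alpha},\qquad\mu_i=i^{-\nu/2}\zeta_i,\qquad\Big|\sum_{a<i\le b}(\zeta_i^2-1)\Big|\le C_0\sqrt{b-a}\,\log^2(b+1) \tag{7}$$

for all integers $0\le a<b$. Examples are $\zeta_i=\pm1$ with arbitrary signs, $\zeta_i=\sqrt2\sin(i\varphi)$ with $0<\varphi<\pi$, and almost every standard Gaussian sequence.

Put $\tau=1/\sigma$, which is assumed large. After rescaling, the noise level is 1 and $\mu_i=\tau i^{-\nu/2}\zeta_i$. Let $K_0=\lceil\tau^{1/(12\nu)}\rceil$. The letter $Y$ always denotes a power of two. With probability tending to one, the following hold for all $b\ge K_0$, $0\le a<b$ and $Y\ge K_0$.

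* **(G1)** $|\sum_{a<i\le b}\omega_i|\lesssim\sqrt{b-a}\log^2b$ for each of the sequences $\omega_i=\zeta_i^2-1,\ \zeta_i\xi_i,\ \xi_i^2-1$.
* **(G2)** If $b-a\ge\log^2b$, then $|y_i|\ge1/2$ for some $i\in(a,b]$.
* **(G3)** $\sum_{i\le Y}y_i^{-2}\le Y^2\log^4Y$.

Indeed, for given $a,b$, conditions (G1) and (G2) fail with probability $O(e^{-c\log^2b})$. For given $Y$, (G3) fails with probability at most $2/\log^2Y$, by (6). These bounds are summable.

Until the proof of Theorem 9 we assume (G1)–(G3), fix $k\ge K_0$, and write $L=L_k$. The argument is then deterministic. Let $\gamma=1/(2\alpha(\alpha+2))$, and let $Y_0$ be the least power of two with $Y_0\ge k^{1+\gamma}$. Define

$$f(x)=R(x^{-\alpha}),\qquad v(x)=1+\tau^2x^{-\nu},\qquad N=\Big(\sum_j\theta_j^{-1}\Big)^{1/\alpha},$$

$$M(Y)=\sum_j\min\Big(1,\frac{Y^{-\alpha}}{\theta_j}\Big),\qquad m(Y)=\int_Y^{2Y}vf^2,\qquad\epsilon(x)=\sqrt{k/x}\,\log^2x,$$

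and $m^*(Y)=m(Y/2)+m(Y)+m(2Y)$. Then

$$M(Y)\le\min\big(k,(N/Y)^\alpha\big),\qquad M(Y)\asymp M(2Y),\qquad\sum_{Y\ge Y_0/4}\epsilon(Y)\lesssim k^{-\gamma/3}.$$

For $x\ge N$ all factors of $R(x^{-\alpha})$ lie in $[0,1]$, so

$$1-(N/x)^\alpha\le f(x)\le e^{-(N/x)^\alpha},\qquad|xf'(x)|\le\alpha(N/x)^\alpha. \tag{8}$$

The next lemma, proved in Appendix A, compares sums with integrals and shows that $M(Y)$ acts as a local degree of $f$.

**Lemma 5.** (a) *Let $Y\ge Y_0/4$, let $\phi$ be absolutely continuous, and put $[\phi]=\int_Y^{2Y}(|\phi|+(Y/k)|\phi'|)$. With sums and integrals over $(Y,2Y]$, and $\omega$ as in (G1),*

$$\Big|\sum\omega_i\phi(i)\Big|+\Big|\sum\phi(i)-\int\phi\Big|\lesssim\epsilon(Y)[\phi],\qquad\Big|\sum y_i^2\phi(i)-\int v\phi\Big|\lesssim\epsilon(Y)v(Y)[\phi].$$

(b) *For $j=1,2$ we have $\|x^jf^{(j)}\|_{L^2[Y,2Y]}\lesssim M(Y)k^{j-1}\|f\|_{L^2[Y/2,4Y]}$.*

(c) *For $Y\ge Y_0$ we have $m(Y)\le2\sum_{Y/4<i\le8Y}r_i^2$.*

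We locate zeros of $R$ by the classical method of Gauss quadrature [11].

**Lemma 6.** *Every subinterval of $[0,Y_0^{-\alpha}]$ of length $\Delta=k^{-\alpha-1}\log^2k$ contains a zero of $R$. In particular, $N\ge k^{1+1/\alpha}/\log^2k$.*

**Proof.** Suppose that such an interval $(a,b)$ contains no zero. The Gauss rule with nodes $\theta_j$ has positive weights and is exact to degree $2k-1$. Hence

$$\sum_i\lambda_iy_i^2\,p(\lambda_i)^2(\lambda_i-a)(b-\lambda_i)\le0\qquad\text{if }\deg p\le k-2. \tag{9}$$

Let $t=\lceil2/(\gamma\alpha)\rceil$, $l=\lfloor k/(2t)\rfloor$ and $d=\lfloor k/8\rfloor$. With the Chebyshev polynomial $T_d$, take

$$p(\lambda)=T_d\Big(1+\frac{2(\lambda-a)(b-\lambda)}{\lambda_l^2}\Big)\prod_{i\le l}\big(1-(\lambda/\lambda_i)^t\big).$$

It vanishes at $\lambda_1,\dots,\lambda_l$, and $|p|\le1$ on $[0,\lambda_l]\setminus(a,b)$. The negative terms in (9) thus have total size at most $\sum\lambda_iy_i^2\lesssim\tau^2+K_0\le k^C$.

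On the middle half of $(a,b)$ the product is at least $1-k^{1-\gamma\alpha t}\ge1/2$, and the Chebyshev factor is at least $\frac12e^{c\log^2k}$. This middle half contains $\lambda_i$ for at least $ck^\gamma$ consecutive indices between $Y_0$ and $k^2$. By (G2), one of them has $|y_i|\ge1/2$. Its term in (9) is at least $c\Delta^3e^{c\log^2k}$, a contradiction.

The interval $(0,\Delta)$ gives $N\ge\Delta^{-1/\alpha}$. □

**Lemma 7.** *We have*

$$Nv(N)+\sum_{Y_0\le Y\le2N}m(Y)+\int_{Y_0}^\infty\tau^2x^{-\nu}f^2\lesssim L.$$

*In particular, $L\gtrsim k^{1+1/\alpha}/\log^2k$ and $L\gtrsim\tau^{2/\nu}$.*

**Proof.** Take $Y\in[2N,4N)$. By (8), on $[Y,2Y]$ both $f$ and $1-f$ lie in $[c,1]$, and $|xf'|\lesssim1$. Expand $e_i^2=(Q_i\xi_i-R_i\mu_i)^2$ and apply Lemma 5(a):

$$L\ge\int_Y^{2Y}\big((1-f)^2+\tau^2x^{-\nu}f^2\big)-C\epsilon(Y)Yv(Y)\gtrsim Nv(N).$$

By Lemma 5(c), $r=\xi-e$ and (G1), the sum of the $m(Y)$ is at most $C\sum_{i\le16N}r_i^2\lesssim L+N$. This also bounds the integral over $[Y_0,N]$. The integral over $[N,\infty)$ is $O(\tau^2N^{1-\nu})$. The last claims follow from Lemma 6 and $N+\tau^2N^{1-\nu}\ge\tau^{2/\nu}$. □

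The main step is to show that the leading coordinates carry very little residual. Testing (2) with $\lambda R(\lambda)/(\lambda-\theta_j)$ for the smallest zero is Nemirovskii's device, see [9]. We combine the equations for all zeros, using monotone weights so that no cancellation occurs.

**Lemma 8.** *There is $Y_1\ge4Y_0$, with $Y_1\asymp k^{1+\gamma}$, such that*

$$\sum_{i\le Y_1}r_i^2\lesssim L\,k^{\gamma\alpha-1}\log^2k.$$

**Proof.** Let $h(\lambda)=(1-\lambda Y^\alpha/2)_+$. Take $H(\lambda)=\lambda R(\lambda)\sum_jh(\theta_j)/(\lambda-\theta_j)$ in (2). Since $R'=\sum_jR/(\lambda-\theta_j)$, we obtain

$$S(Y):=\sum_ir_i^2\sum_j\lambda_i\frac{h(\theta_j)-h(\lambda_i)}{\lambda_i-\theta_j}=-\sum_iy_i^2h(\lambda_i)\lambda_iR(\lambda_i)R'(\lambda_i), \tag{10}$$

where terms with $r_i=0$ are omitted.

All terms of the inner sum are nonnegative, because $h$ is nonincreasing. If $i\le Y$ and $\theta_j\le Y^{-\alpha}$, the term is at least $1/2$. If $Y<i\le32Y$, it is at least $c\min(1,Y^{-\alpha}/\theta_j)$ for every $j$. With Lemma 5(c), we get for $Y\ge Y_0$

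$$S(Y)\ge\tfrac12\,\#\{j:\theta_j\le Y^{-\alpha}\}\sum_{i\le Y}r_i^2,\qquad S(Y)\gtrsim M(4Y)m(4Y). \tag{11}$$

For an upper bound let $Y\ge4Y_0$ and $g(x)=h(x^{-\alpha})$, which vanishes for $x\le Y/2$. The right side of (10) is $\alpha^{-1}\sum y_i^2\phi(i)$ with $\phi=xgff'$. Integration by parts gives

$$2\int v\phi=\int(1-f^2)(xg)'-\tau^2\int f^2(x^{1-\nu}g)'\le CN+C\int_{Y/2}^\infty\tau^2x^{-\nu}f^2\lesssim L.$$

Here we used $0\le(xg)'\le\alpha$, $g'\ge0$, $1-f^2\le2\min(1,(N/x)^\alpha)$ and Lemma 7. The boundary terms vanish because $\alpha,\nu>1$.

On a block $(Y',2Y']$ with $Y'\ge Y/2$, Lemma 5(b) gives $v(Y')[\phi]\lesssim M(Y')m^*(Y')$. Put $B(Y)=\sup_{Y'\ge Y}M(Y')m(Y')$. Summing Lemma 5(a) over the blocks yields

$$S(Y)\lesssim L+k^{-\gamma/3}B(Y/4). \tag{12}$$

By (11), $B(16Y)\lesssim L+k^{-\gamma/3}B(Y)$ for $Y\ge Y_0$.

Moreover $B(Y_0)\lesssim kL$. For $Y\le N$ this follows from $M(Y)\le k$ and $m(Y)\lesssim L$, and for $Y>N$ from $M(Y)m(Y)\le(N/Y)^\alpha Yv(N)\lesssim L$. After $J=\lceil3/\gamma\rceil$ iterations we have $B(16^JY_0)\lesssim L$. By (12), $S(Y_1)\lesssim L$ for $Y_1=4\cdot16^JY_0$.

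Lemma 6 provides at least $ck^{1-\gamma\alpha}/\log^2k$ zeros below $Y_1^{-\alpha}$. The first inequality in (11) completes the proof. □

We can now show that the rule is asymptotically optimal over the whole sequence of PLS models.

**Theorem 9.** *Assume $n=\infty$ and (7). There is $c>0$ such that, with probability tending to one as $\sigma\to0$, the criterion $\Phi_k$ attains its minimum over all $k\ge0$, and every minimizer satisfies*

$$L_{\hat k}\le(1+\sigma^c)\min_{k\ge0}L_k.$$

**Proof.** We show that $|Z_k|\lesssim\tau^{-c}L_k$ for all $k$. Since $L_k\to\infty$ by Lemma 7, the theorem then follows from (4), with a smaller $c$.

*The case $k\ge K_0$.* The $i$th term of (5) equals $1-\xi_i^2+r_i\xi_i-(1-2P_{ii})r_i/y_i$. By (G1), (G3) and Lemma 8, the terms with $i\le Y_1$ contribute at most a constant times

$$Y_1+Y_1\log^2Y_1\Big(\sum_{i\le Y_1}r_i^2\Big)^{1/2}\lesssim k^{1+\gamma}+k^{1/2+1/(4\alpha)}L^{1/2}\log^3k.$$

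This is $O(k^{-c}L)$, because $L\gtrsim k^{1+1/\alpha}/\log^2k$.

For $i>Y_1$ we apply Lemma 5(a) to the first two terms in (5), with $\phi=1-f$ and $\phi=\tau x^{-\nu/2}f$. On a block with $Y<N$, Lemmas 5(b) and 7 give $[\phi]\lesssim Y+\sqrt{Ym^*(Y)}\lesssim L$ for both functions. On a block with $Y\ge N$, (8) gives $[\phi]\lesssim N$ for the first and $[\phi]\lesssim\tau Y^{1-\nu/2}$ for the second. Since $\nu>1$,

$$\sum_{Y\ge N}\epsilon(Y)\tau Y^{1-\nu/2}\lesssim\epsilon(N)\tau N^{1-\nu/2}\le\epsilon(N)Nv(N).$$

These two terms therefore contribute $O(k^{-\gamma/3}L)$.

For the third term, Lemmas 5 and 7 give $\sum_{Y_1<i\le N}R_i^2\lesssim L$, while $|R_i|\le1$ for $i\ge N$. Since $\sum P_{ii}^2\le\sum P_{ii}=k$, it contributes $O(k+\sqrt{kL})$. Altogether $|Z_k|\lesssim k^{-c}L_k$.

*The case $k<K_0$.* Apply Lemma 3 with $K=K_0$ and $\delta=1/K$, so that $s\asymp K^2$. Let $H\in\mathcal V_K$. From $H_i^2y_i^2\le P^{(K)}_{ii}\|Hy\|^2$ and part (a) we get $\sup|H_i|\le s\|Hy\|$.

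Put $l=\lceil8\alpha K^2\rceil$. The gaps between the eigenvalues in $[0,\lambda_l]$ are at most $\lambda_l/(8K^2)$. Markov's polynomial inequality then gives $|H|\le2\sup|H_i|$ on this interval, and next $|H(\lambda)|\le4K^2(\lambda/\lambda_l)\sup|H_i|$. Hence $\sum|H_i|\lesssim K^4\sup|H_i|$. By part (b), $|\langle Hy,\xi\rangle|\lesssim K^6\|Hy\|$, which means $\|P^{(K)}\xi\|\lesssim K^6$. It follows that

$$L_K^{1/2}\le\|(I-P^{(K)})\mu\|+\|P^{(K)}\xi\|\le L_k^{1/2}+CK^6.$$

But $L_K^{1/2}\gtrsim\tau^{1/\nu}\asymp K^{12}$, so $L_K\le4L_k$. Part (c) and the first case now give $|Z_k|\lesssim K^{-c}L_k$. □

## 4. Examples of failure

### 4.1. The remainder in Theorem 4

**Theorem 10.** *There are absolute constants $c,\delta_0>0$ such that for all $K\ge3$ and $0<\delta\le\delta_0$ there are a $K\times K$ matrix $X$ and a signal for which, with probability at least $\delta$, every minimizer of $\Phi_k$ over $k\le K$ satisfies*

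$$\|F_{\hat k}-\mu\|\ge\min_{k\le K}\|F_k-\mu\|+c\sigma K/\delta.$$

**Proof.** Let $n=K$, let the $\lambda_i$ be distinct, and put $\ell_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$. By Lagrange interpolation, the only constraint on the values $R_i$ at step $n-1$ is $\sum\ell_iR_i=1$. At this step, therefore,

$$\rho:=\|r\|^2=\Big(\sum\ell_i^2/y_i^2\Big)^{-1},\qquad R_i=w_i/\ell_i,\qquad P_{ii}=1-w_i,$$

where the weights $w_i=\rho\ell_i^2/y_i^2$ add up to one. By (3),

$$\Phi_{n-1}-\Phi_n=\rho-2\sum_iw_i(2w_i-1)/\ell_i. \tag{13}$$

Let $\lambda_1,\dots,\lambda_{n-1}$ be the Chebyshev extreme points of $[1,3]$, and let $0<\lambda_n\le1/2$. The barycentric weights of the Chebyshev points alternate in sign and have equal moduli, up to a factor 2. Hence $\ell_1,\dots,\ell_{n-1}$ alternate, and their moduli agree within a factor 30. The set $I=\{i<n:\ell_i>0\}$ has at least $K/4$ elements.

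The number $\ell=\min_I\ell_i$ tends to zero with $\lambda_n$. For $\lambda_n=1/2$ it is at least $1/(30K)$, since the Lagrange polynomials of the first $n-1$ nodes add up to one. So we can arrange $\sqrt\ell=C_1\delta/K$, where $C_1$ is a large constant and $\delta_0$ is small.

Set $\mu_i=0$ on $I$, and let the other $\mu_i$ tend to infinity. In the limit only indices in $I$ contribute to $\rho$ and to (13). With $a=10^{-3}$, consider for $i\in I$ the event

$$a\sqrt\ell/2\le|y_i|\le a\sqrt\ell,\qquad\sum_{j\in I\setminus\{i\}}y_j^{-2}\le1/\ell.$$

These events are disjoint. By (6), their union has probability at least $cK\sqrt\ell\,(1-2K\sqrt\ell)\ge2\delta$. On the $i$th event, $\sum_{j\ne i}w_j\le900a^2$ and $c/\ell\le\rho\le a^2/\ell$. Thus (13) is at most $(1801a^2-1/40)/\ell<0$, and $\hat k<n$.

The residual norms do not increase with $k$, so $L_{\hat k}^{1/2}\ge\sqrt\rho-\|\xi\|$, whereas $L_n^{1/2}=\|\xi\|$. Here $\sqrt\rho\gtrsim K/\delta$, and $\|\xi\|\le\sqrt{2K/\delta}$ outside an event of probability $\delta/2$. Sufficiently large finite values of the $\mu_i$ cost at most another $\delta/2$. □

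Letting $\delta\to0$, we see that the expected loss of the rule is unbounded already over $3\times3$ problems, where ordinary least squares has expected loss $3\sigma^2$.

### 4.2. Geometrically decaying singular values

The preceding example was tuned. The next one is the standard model of a severely ill-posed problem. We fix infinite sequences $\mu$ and $\xi$, and use their first $n$ terms for the problem of dimension $n$.

**Theorem 11.** *Let $\lambda_i=q^i$ with $0<q<1$, let $\|\mu\|<\infty$ and $\sigma>0$. The following hold almost surely.*

(a) *For every $A>0$ there are infinitely many $k$ such that $D_k\le-Ak$ in every dimension $n$ with $k<n\le\infty$.*

(b) *Let $\hat k$ minimize $-\|F_k\|^2+\kappa\sigma^2D_k$ over $k\le K$, where $n\ge K$ and $\kappa\ge0$ may vary with $K$. Then $L_{\hat k}\to\infty$ as $K\to\infty$, although $\min_kL_k\le\|\mu\|^2$.*

**Proof.** Statement (a) concerns $y$ only, and the laws of $\mu+\xi$ and $\xi$ are equivalent by the Cameron–Martin theorem. For (a) we may therefore take $\mu=0$.

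Let $t$ be even, $i\ge1$, $k=i+t-1$ and $\mathcal S=\{1,\dots,k+1\}\setminus\{i\}$. Put

$$p(\lambda)=\prod_{j\in\mathcal S}(1-\lambda/\lambda_j),\qquad G_t=q^{-t(t+1)/2}.$$

Since $t$ is even and $\prod_{j\ge1}(1-q^j)>0$, we have $p(\lambda_i)\asymp G_t$, and this value is positive. Define

$$U=\sum_{j\in\mathcal S}q^{k+1-j}y_j^{-2}+\sum_{l>k+1}q^{l-k-1}y_l^2.$$

This variable is independent of $y_i$, and $\mathbb EU^{1/4}\lesssim1$. Choose $U_0$ such that $\mathbb P(U\le U_0)\ge1/2$ for all $i,t$. We claim that for a small $\varepsilon>0$, all large even $t$ and all $n>k$,

$$U\le2U_0,\quad|y_i|\le\varepsilon/G_t\qquad\Longrightarrow\qquad D_k\le Ck-cG_t. \tag{14}$$

*Bounds for $R$.* Interpolation at 0 and at the nodes in $\mathcal S$ gives

$$R(\lambda)=p(\lambda)\Big(1+\sum_{j\in\mathcal S}R_jb_j\frac{\lambda}{\lambda_j-\lambda}\Big),\qquad b_j=\prod_{l\in\mathcal S\setminus\{j\}}(1-\lambda_j/\lambda_l)^{-1}. \tag{15}$$

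With $d=k+1-j$ we have $|b_j|\lesssim q^{d(d-1)/2}\lesssim q^d$, and the bound on $U$ gives $1/|y_j|\lesssim q^{-d/2}$. Setting $z^2=\sum_{\mathcal S}r_j^2$, we get $|R_jb_j|\lesssim zq^{d/2}$.

For $l>k+1$ we have $0\le p(\lambda_l)\le1$, and (15) gives $|R_l-p(\lambda_l)|\lesssim zq^{l-k}$. Comparing the minimizer $R$ with $p$, we obtain

$$z^2\le p(\lambda_i)^2y_i^2+2\sum_{l>k+1}|R_l-p(\lambda_l)|y_l^2\lesssim1+z.$$

Hence $z\lesssim1$, $|R_i|\lesssim G_t$ and $|1-R_l|\lesssim q^{l-k}$. Taking $H=b_jp(\lambda)\lambda/(\lambda_j-\lambda)$ in (2) now gives $|R_j|y_j^2\lesssim q^d$ for $j\in\mathcal S$. Thus $\sum_{\mathcal S}|R_j|\lesssim1$. Together with $\operatorname{tr}P=k$, these bounds show that the terms of (3) other than the $i$th add up to at most $Ck$.

*The $i$th term.* The estimates above also hold when $y_i$ is replaced by zero. In that case (15) gives

$$\frac{R_i}{p(\lambda_i)}=\Big(1-\sum_{\mathcal S}R_jb_j\Big)+\sum_{\mathcal S}R_jb_j\frac{\lambda_j}{\lambda_j-\lambda_i}.$$

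The bracket is the ratio of the leading coefficients of $R$ and $p$. It equals $\prod_{\mathcal S}\lambda_j/\prod\theta_j$, which is at least 1 by the bound on the zeros in Section 2.1. The last sum has modulus at most

$$C\sum_{d\ge0}q^{d/2}\min(1,q^{t-d})\lesssim q^{t/2}.$$

So $R_i\ge p(\lambda_i)/2$ for $y_i=0$ and large $t$.

Restoring $y_i$ multiplies $R_i$ by $1-P_{ii}$, by the leave-one-out formula of weighted least squares. Interpolating $H\in\mathcal V_k$ as in (15) gives $|H_i|\lesssim G_t\|Hy\|$. Hence $P_{ii}\lesssim G_t^2y_i^2$, and $P_{ii}\le1/4$ if $\varepsilon$ is small. The $i$th term of (3) is then at most $1-3p(\lambda_i)/16$. This proves (14).

*Proof of (a).* Fix a small $\eta>0$ and consider the indices $i\in[\eta G_t,2\eta G_t]$. The expected number $e_t$ of them with $|y_i|\le\varepsilon/G_t$ satisfies $c\eta\varepsilon\le e_t\le1/2$ for large $t$. By Bonferroni's inequality, the probability that some such index also has $U\le U_0$ is at least $e_t/2-e_t^2/2\ge e_t/4$.

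Consequently, with positive probability there is a sequence of pairs $(i,t)$, with $t\to\infty$ and $i\in[\eta G_t,2\eta G_t]$, along which $|y_i|\le\varepsilon/G_t$ and $\limsup U\le U_0$. This event is unchanged if finitely many $y_j$ are replaced by other nonzero values. By the zero-one law it has probability one. Along the sequence, eventually $k\le3\eta G_t$, and (14) gives $D_k/k\le C-c/\eta$. Let $\eta\to0$ through a countable set.

*Proof of (b).* Comparison with $\prod_{j\le k}(1-\lambda/\lambda_j)$ gives $\|F_k\|^2\ge\sum_{j\le k}y_j^2$, as in [14], and this sum tends to infinity. Fix $k_0$. For $l\le k_0$, the numbers $D_l$ and $\|F_l\|$ converge as $n\to\infty$, so they are bounded in $n$. By (a), some $k$ satisfies $D_k<D_l$ and $\|F_k\|>\|F_l\|$ for all $l\le k_0$ and $n>k$. Then $\hat k>k_0$ whenever $K>k$. Thus $\hat k\to\infty$, and $L_{\hat k}^{1/2}\ge\|F_{\hat k}\|-\|\mu\|\to\infty$. □

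## Appendix A. Polynomial inequalities: Proof of Lemma 5

(a) Cut $(Y,2Y]$ into intervals with integer end points and lengths comparable to $B=Y/k$. On each, summation by parts and (G1) give

$$\Big|\sum\omega_i\phi(i)\Big|\lesssim\sqrt B\log^2Y\Big(\sup|\phi|+\int|\phi'|\Big)\lesssim\epsilon(Y)\int\big(|\phi|+B|\phi'|\big).$$

Also $|\sum\phi(i)-\int\phi|\le\int|\phi'|$. This proves the first estimate. For the second, write

$$y_i^2-v(i)=(\xi_i^2-1)+2\tau i^{-\nu/2}\zeta_i\xi_i+\tau^2i^{-\nu}(\zeta_i^2-1).$$

The function $v$ and the three coefficients are at most $v(Y)$ on the block, and their derivatives are $O(v(Y)/Y)$. Apply the first estimate to their products with $\phi$.

(b) Expansion in Legendre polynomials gives the classical inequality

$$\int_{-1}^1(1-u^2)p'(u)^2\,du\le d(d+1)\int_{-1}^1p(u)^2\,du,\qquad\deg p\le d. \tag{16}$$

Scale $\lambda$ so that $Y^{-\alpha}=1$. Write $M=M(Y)$, $A=2^\alpha$, $I=[A^{-1},1]$ and $I'=[A^{-2},A]$. Since $M\le k$, it suffices to prove

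$$\|R^{(j)}\|_{L^2(I)}\lesssim M^j\|R\|_{L^2(I')},\qquad j=1,2,$$

where $R^{(j)}$ here denotes the $j$th derivative. If $M\le1/2$, then all $\theta_j\ge2$, and $|R^{(j)}|\le(2M)^j|R|$ on $I$.

Let $M>1/2$. For $|z|\le4A$ and $\theta>0$,

$$\log\frac{|\theta-z|}{\theta+1}\le C\min(1,1/\theta),\qquad\frac1{|I'|}\int_{I'}\log\frac{|\theta-\lambda|}{\theta+1}\,d\lambda\ge-C\min(1,1/\theta).$$

Summing over the zeros and using Jensen's inequality, we get $\max_{|z|\le4A}|R(z)|\le e^{CM}\|R\|_{L^2(I')}$. Hence a Taylor polynomial $p$ of $R$, of degree $O(M)$, satisfies $|R-p|\le\|R\|_{L^2(I')}$ for $|z|\le2A$. Apply Cauchy's estimates to $R-p$, and apply (16) on nested intervals to $p$ and $p'$.

(c) For $x_0\in[Y/2,4Y]$ put $u=2((x_0/x)^\alpha-1)$ and $\psi=f\cdot(1-u^2)_+^k$. This function is supported in $[x_0/2,2x_0]$. For $|u|\le1$ it is a polynomial in $u$ of degree $3k$, and $d\psi/du=(1-u^2)^{k-1}p(u)$ with $\deg p\le k+1$.

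We have $\max_{|u|\le1}|p|\le C^k\|p\|_{L^2[-1/2,1/2]}$. So for a small absolute $c$, the integral of $(d\psi/du)^2$ over $1-c\le|u|\le1$ is at most its integral over $|u|\le1/2$. Then (16) gives $\int(d\psi/du)^2du\lesssim k^2\int\psi^2du$. Consequently $[\psi^2]\lesssim\int\psi^2dx$ on each block in $[Y/4,8Y]$, and part (a) yields

$$\int vf^2(1-u^2)_+^{2k}\,dx\le2\sum_ir_i^2\big(1-u(i)^2\big)_+^{2k}.$$

Integrate with respect to $dx_0/x_0$ over $[Y/2,4Y]$. Since $u$ depends only on $x_0/x$, the integral of $(1-u^2)_+^{2k}$ has one and the same positive value for all $x\in[Y,2Y]$. It is no larger for other $x$, and it vanishes outside $(Y/4,8Y)$. This proves (c). □
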